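# How Much Prior Knowledge Does Data-Driven Stabilization of Nonlinear Systems Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Persis and Tesi showed that a smooth discrete-time system with controllable linearization can be stabilized from data if the experiment is scaled down far enough. How far depends on the unknown nonlinearity. We ask what must be known in advance to stabilize an equilibrium locally from a single state trajectory. The only control-theoretic hypothesis is local asymptotic controllability, which is necessary even when a model is available. The answer depends on the regularity of the dynamics. For polynomial systems with exact data, one controller stabilizes them all, whatever their degree. For real-analytic systems, no deterministic controller does so, already with 12 states and 3 inputs. Yet any prior bound on the overshoot, however slowly it vanishes at the equilibrium, suffices for analytic systems in every dimension, also under small disturbances of known size. For smooth systems with at least two states, even a linear overshoot bound does not suffice. The positive results are existence theorems, with no claim of computational efficiency.

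## 1. Introduction

The lemma of Willems et al. (2005) allows controllers for linear systems to be computed directly from data (De Persis and Tesi, 2020). For nonlinear systems, De Persis and Tesi (2021) proved that the same design works when the linearization is controllable and a persistently exciting experiment is multiplied by a small enough factor. They also observed that this factor cannot in general be determined without information on the nonlinearity, and they left open the effect of noise on small experiments. Later designs supply such information through a dictionary of functions (De Persis et al., 2023) or a bound on a Taylor remainder (Guo et al., 2022).

The question of how little needs to be known is classical in adaptive control. For linear systems, Mårtensson (1985) showed that the order of a stabilizing regulator is enough. Nonlinear results typically start from a parametrized family with a nominal design for each member (Karafyllis and Krstic, 2018; Lopez and Slotine, 2021), or from a nominal system with an unknown term in a given function space (Boffi et al., 2021). Limits on global stabilization under Lipschitz uncertainty were found by Xie and Guo (2000). Closest in method to this paper is the work of Ho et al. (2021). They switch among models consistent with the data, given a compactly parametrized uncertainty set and a robust controller for each model. They obtain finitely many violations of the objective and a state bound that depends on the size of the uncertainty.

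Here no parametrization or nominal design is given, and the linearization may carry no useful information. We also require Lyapunov stability, so the whole transient, including the experiments, must vanish with the initial state. This paper has three aims. The first is to show that stabilizability is not enough prior knowledge for smooth or even for analytic systems. The second is to show that, for analytic systems, an arbitrarily weak bound on the overshoot is enough. The third is to show that polynomial systems need no such bound.

Several ingredients have known antecedents. Discarding falsified candidates is the idea of unfalsified control (Safonov and Tsao, 1997). Optimistic model selection and the counting of prediction errors appear in Wen and Van Roy (2013) and Russo and Van Roy (2013), and our convergence step is a packing argument like that of Ho et al. (2021). Chain conditions were used for input design by Sontag (1979). The main new step in the positive results is to use a chain condition *across scales* to obtain Lyapunov stability.

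Section 2 states the problem, Section 3 contains the results, and Section 4 concludes.

## 2. Preliminaries

Consider the system
$$x(k+1)=f(x(k),u(k))+w(k),\qquad f(0,0)=0, \tag{1}$$
with measured state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$. The disturbance $w$ is zero except in Theorem 3. We write $z=(x,u)$, use the Euclidean norm, and denote by $B_r$ the open ball of radius $r$ about the origin. The system is *smooth* or *analytic* if $f$ is $C^\infty$ or real-analytic on some neighbourhood of the origin. It is *polynomial* if $f$ is a polynomial map.

A *controller* is any sequence of maps $u(k)=\kappa_k(x(0),\dots,x(k))$. It is deterministic and cannot reset the state. No continuity is required.

**Definition 1.** A controller *stabilizes* $f$ if:

- **(S)** for every $\varepsilon>0$ there is $\delta>0$ such that $|x(0)|\le\delta$ implies $|z(k)|\le\varepsilon$ for all $k$;
- **(A)** there is $c>0$ such that $|x(0)|\le c$ implies $z(k)\to0$.

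**Definition 2.** The system is *asymptotically controllable* if for every $\varepsilon>0$ there is $\delta>0$ such that each $x(0)$ with $|x(0)|\le\delta$ admits an input sequence with $\sup_k|z(k)|\le\varepsilon$ and $z(k)\to0$.

This property is clearly necessary for stabilization. When $f$ is known it is also sufficient, since one can assign to each $x(0)$ a converging trajectory whose peak is at most twice the infimum.

**Definition 3.** An *overshoot bound* is a nondecreasing function $\rho:(0,\infty)\to(0,\infty)$ with $\rho(s)\to0$ as $s\to0$. The system *has overshoot $\rho$* if, for all sufficiently small $s$, Definition 2 holds with $\delta=s$ and $\varepsilon=\rho(s)$.

A system is asymptotically controllable exactly when it has some overshoot bound. The bound says nothing about the speed of convergence, and the range of $s$ on which it holds may depend on $f$.

We allow controllers that keep learning because a finite experiment followed by a smooth static design cannot go beyond the first approximation. Suppose that the linearization $(A,B)$ of $f$ is not stabilizable, and let $z_1,\dots,z_T$ be the nonzero data points. For $\mu>0$, the map
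$$f(z)+\mu\,Ax\prod_{i=1}^T\frac{|z-z_i|^2}{|z_i|^2}$$
explains the same data. Its linearization $((1+\mu)A,B)$ has an uncontrollable eigenvalue outside the closed unit disc, so no $C^1$ static feedback stabilizes it.

We will use two known results. The first concerns the sets definable in the o-minimal structure $\mathbb R_{\rm an}$, which we simply call *definable*. They include the semialgebraic sets and the zero set in $B_r$ of any map analytic on a larger ball. They are closed under Boolean operations.

**Fact 1** (van den Dries and Miller, 1996, Section 4).

1. A definable set is a finite disjoint union of definable analytic submanifolds. It has finitely many connected components, each definable.
2. A definable subset of full dimension in such a submanifold has nonempty relative interior.
3. (Triviality.) If $V$ is definable and $0\notin V$, then for some $R_0>0$ there is a homeomorphism from $V\cap B_{R_0}$ onto a product $V_0\times(0,R_0)$ whose second component is $z\mapsto|z|$.

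**Fact 2** (Seidenberg, 1971). Fix the number of variables and integers $d_1\le d_2\le\cdots$. There is $\ell$ for which no chain $I_1\subsetneq\dots\subsetneq I_\ell$ of real polynomial ideals has each $I_i$ generated in degree at most $d_i$.

## 3. Main results

The table shows whether a single controller can stabilize all the systems of a class.

| Class | Asymptotic controllability only | With a known overshoot bound |
|---|---|---|
| Smooth | No, for $n\ge2$ (Theorem 1) | No, for $n\ge2$, already with $\rho(s)=16s$ (Theorem 1) |
| Analytic | No, for $n\ge12$, $m\ge3$ (Theorem 2) | Yes, for every $\rho$ (Theorem 3) |
| Polynomial | Yes (Theorem 4) | Yes |

We begin with the obstructions. It suffices to prove each in the smallest dimensions stated, since one can append unused inputs and states with $x_i(k+1)=0$. We write $x^+$ for the next state.

### 3.1 Design issues for smooth systems

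A smooth system can hide the useful inputs in a different narrow interval at every scale.

**Theorem 1.** *Let $n\ge2$ and $m\ge1$. For every controller there is a smooth system with overshoot $\rho(s)=16s$ for which (S) fails.*

*Proof.* Consider
$$x_1^+=x_1-x_1x_2^2+a(x_1),\qquad x_2^+=(1+u)x_2+b(x_1,u), \tag{2}$$
with $a$ odd and $b$ even in $x_1$. By symmetry we work with $x_1\ge0$.

*Construction.* For $j\ge1$ let $s_j=4^{-j}$, and take smooth functions with values in $[0,1]$ as follows:

- $\alpha_j$ equals 1 on $[s_j,2s_j]$ and is supported in $(\frac78s_j,\frac52s_j)$;
- $\beta_j$ equals 1 on $[s_j,4s_j]$ and is supported in $(\frac78s_j,5s_j)$;
- $\chi_j$ equals 1 on $[\frac54s_j,\frac74s_j]$ and is supported in $(s_j,2s_j)$.

Set
$$a=\sum_j(c_j\alpha_j+c_j'\beta_j),\qquad b(x_1,u)=\sum_je_j\,\chi_j(x_1)\,\psi_{j,i_j}(u).$$
The positive constants $c_j,e_j,c'_j$ are taken so small that each term of index $j$ has $C^j$ norm at most $2^{-j}$, and that $c_j\alpha_j$ and $c_j'\beta_j$ are at most $2^{-j-1}x_1^4$. They are chosen in the following order.

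1. Choose $c_j$, and put $T_j=\lfloor s_j/c_j\rfloor+1$.
2. Choose smooth functions $\psi_{j,i}$, $1\le i\le2^{j+1}T_j$, with disjoint supports in $(0,s_j)$, each attaining the value 1. Then choose $e_j\le s_j/2$, small enough for all of them.
3. Let $K_j$ be a number of steps within which the inputs $u=\pm s_j$, applied to $x_2^+=(1+u)x_2$, can bring any $|x_2|\in[e_j/4,s_j]$ into $[s_j/8,s_j/4]$. Choose $c'_j\le s_j/(2K_j)$.

The indices $i_j$ remain free. For any choice of them, (2) is smooth and $0<a(x_1)\le x_1^4$ on $(0,1]$. Moreover $a=c_j'$ on $[\frac52s_j,\frac72s_j]$.

*Overshoot.* Let $s=s_j$ with $j$ large, and let $x\ne0$ satisfy $x_1\le s$ and $|x_2|\le s$. As long as $x_1<4s$, the function $b$ vanishes for $u\in\{0,\pm s\}$.

If $|x_2|<e_j/4$, apply $u=s$ until $|x_2|\ge e_j/4$ or $x_1\ge\frac54s$. This happens in finite time, because either $x_2$ grows geometrically, or $x_2=0$ and $x_1^+=x_1+a(x_1)$. At that time $x_1\le\frac74s$. If still $|x_2|<e_j/4$, apply one input with $\psi_{j,i_j}(u)=1$. In every case we now have $x_1\le2s$ and $|x_2|\in[e_j/4,s]$.

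Next, bring $|x_2|$ into $[s/8,s/4]$ in at most $K_j$ steps. A step from $x_1<\frac52s$ ends below $3s$, and a step from $[\frac52s,\frac72s]$ adds at most $c_j'$. Hence $x_1\le3s+K_jc'_j\le\frac72s$ throughout.

Finally, apply $u=0$. Then $x_1^+\le(1-s^2/64+64s^3)x_1$, so eventually $x_1\le s/4$. We have passed from scale $s_j$ to scale $s_{j+1}$ with $|z|<4s_j$. Repeating the procedure gives overshoot $16s$.

*Instability.* Fix a controller and run it from $x(0)=(s_\nu,0)$ on the system with $b$ replaced by zero. Then $x_2\equiv0$, and $x_1$ increases beyond $1/2$, spending at most $T_j$ steps in $[s_j,2s_j]$.

Now draw the indices $i_j$ independently and uniformly. With probability at least $1-\sum_j2^{-j-1}=1/2$, the function $b$ vanishes along this entire trajectory, which is then also the closed-loop trajectory of (2). By the reverse Fatou lemma, some choice of indices has this property for infinitely many $\nu$. For that choice (S) fails. ∎

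### 3.2 Design issues for analytic systems

Analytic functions cannot hide an input in this way, and the obstruction is of another kind. At some states the controller must either keep waiting or spend a comparatively large input, and finitely many data do not reveal whether waiting will ever succeed.

Let $E$ be the Banach space of power series $\phi(v)=\sum_{|\alpha|\ge1}c_\alpha v^\alpha$, with $v\in\mathbb R^2$ and $c_\alpha\in\mathbb R^2$, normed by $\|\phi\|=\sum2^{|\alpha|}|c_\alpha|$. On the closed unit disc, $\|\phi\|$ bounds both $|\phi|$ and its Lipschitz constant. Outside the disc we set $\phi=0$.

Take the state $x=(y,\zeta)\in\mathbb R^4\times\mathbb C^4\cong\mathbb R^{12}$ and the input $u\in\mathbb R^3$. Write $v=(y_1,y_2)$. The analytic system $f_\phi$ is
$$y^+=\lambda y,\qquad \zeta_l^+=\lambda e^{\mathrm i y_l}\zeta_l\quad(l=1,\dots,4), \tag{3}$$
where
$$\begin{aligned}
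\lambda&=1-u_1^2D+u_2^2\,(y_1^2-u_2^2y_2^2)+u_3^2W,\\
D&=|(y_3,y_4)-\phi(v)|^2+\sum_{l=1}^4(|\zeta_l|^2-y_1^2)^2,\\
W&=\prod_{l=2}^4\big(|\zeta_1-y_1|^2+|\zeta_l-y_1|^2\big)-65\,y_1^6|y|^2 .
\end{aligned}$$
The input only rescales the state. If $\|\phi\|\le1$ and $|z|\le\frac12$, then
$$\lambda\ge1-\tfrac3{16}-\tfrac1{64}-\tfrac{65}{1024}>\tfrac12. \tag{4}$$

Call a point $v$ of the closed unit disc *resonant* for $\phi$ if $v_1\ne0$ and $(v,\phi(v))/v_1\in\mathbb Q^4$. Let ${\rm Res}(\phi)$ be the set of these points. The next two lemmas show that only resonant points can block small inputs, and that they can indeed do so.

**Lemma 1.** *Let $\|\phi\|\le1$. Suppose that, for each $\varepsilon>0$, only finitely many resonant points satisfy $|v_1|\ge\varepsilon|v_2|$. Then $f_\phi$ is asymptotically controllable.*

*Proof.* Fix $\varepsilon\le\frac14$, and choose $\delta\le\varepsilon$ smaller than the norm of each of these finitely many points. Let $0<|x(0)|\le\delta$. Call a step *admissible* if $|u|\le\varepsilon$ and $\lambda\le1$. After admissible steps, $y=ty(0)$ and $|\zeta_l|=t|\zeta_l(0)|$ for some $t\in(0,1]$. In particular $D$ is a continuous function of $t$ alone.

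Let $t^*$ be the infimum of the reachable values of $t$. Suppose $t^*>0$, and put $y^*=t^*y(0)$. We obtain a contradiction if we find $c>0$ such that, from every reachable state with $t$ near $t^*$, an admissible step with $\lambda\le1-c$ is possible after some steps with $u=0$.

If $D(t^*)>0$, use $u=(\varepsilon,0,0)$. If $|y_1^*|<\varepsilon|y_2^*|$, use $u=(0,\varepsilon,0)$.

In the remaining case $D(t^*)=0$ and $|y^*_1|\ge\varepsilon|y_2^*|$. Then $y_1^*\neq0$, since otherwise the whole state would vanish. The point $(y_1^*,y_2^*)$ is not resonant and $y^*$ lies on the graph of $\phi$. Hence $y_l/y_1$ is irrational for some $l\ge2$. Also, for all $t$, we can write $\zeta_p=y_1e^{\mathrm i\theta_p}$ for $p=1,\dots,4$.

Under $u=0$, the pair $(\theta_1,\theta_l)$ advances by $(y_1,y_l)$ per step along a half-line that is dense in the torus. At some step it is therefore within distance $|y|$ of the origin. The $l$-th factor in $W$ is then at most $y_1^2|y|^2$, and the other two are at most $8y_1^2$ each. Thus $W\le-y_1^6|y|^2$, and we use $u=(0,0,\varepsilon)$.

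Hence $t^*=0$, and the state can be made arbitrarily small with $|z|\le2\varepsilon$. Repeating with $\varepsilon/2,\varepsilon/4,\dots$ gives $z(k)\to0$. ∎

**Lemma 2.** *Let $N\ge2$ be an integer, $b\in\mathbb Q^2$ and $\gamma=(1,N,b)\in\mathbb Q^4$. For all sufficiently small $s>0$ there is a state $x_s$, with $x_s\to0$ as $s\to0$, that has the following property. If $\|\phi\|\le1$ and $\phi(s,Ns)=sb$, then every trajectory of $f_\phi$ from $x_s$ with $|z(0)|,\dots,|z(k-1)|\le1/N$ satisfies*
$$y(k)=y_1(k)\gamma,\qquad y_1(k)>s.$$

*Proof.* Choose an integer $q\ge1$ with $q\gamma\in\mathbb Z^4$. Define $x_s$ by $y=2s\gamma$, $\zeta_1=2s$, and $\zeta_l=2se^{\mathrm i\pi/q}$ for $l\ge2$. By (3) and (4), the trajectory satisfies $y=y_1\gamma$ and $\zeta_l=y_1e^{\mathrm i\theta_l}$, with
$$q\theta_l-q\gamma_l\theta_1\equiv\pi\pmod{2\pi},\qquad l\ge2.$$
Each pair $(\theta_1,\theta_l)$ thus stays in a closed subset of the torus that misses the origin. Hence $W\ge y_1^6(c-65|\gamma|^2y_1^2)$ for some $c>0$ depending only on $\gamma$ and $q$. Take $s<1/(2|\gamma|)$ so small that $W\ge0$ whenever $y_1\le2s$. Note also that $y_1^2-u_2^2y_2^2\ge0$, because $|u_2|\le1/N$.

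We prove $y_1>s$ by induction. If $y_1>2s$, then $y_1^+>s$ by (4). If $s<y_1\le2s$, then $\lambda\ge1-D$, and the Lipschitz bound on $\phi$ gives $D\le2|\gamma|^2(y_1-s)^2$. Therefore
$$y_1^+-s\ge(y_1-s)(1-4|\gamma|^2s^2)>0.\qquad∎$$

Resonances can be removed and created without changing any given finite set of data.

**Lemma 3.** *Let $\phi\in E$ and $\sigma>0$, and let $F$ be a finite set of nonzero points of the unit disc. Put*
$$\mathcal U(\phi,F,\sigma)=\{\psi\in E:\ \psi=\phi\text{ on }F,\ \|\psi-\phi\|<\sigma\}.$$

*(a) Some $\psi\in\mathcal U(\phi,F,\sigma)$ has ${\rm Res}(\psi)={\rm Res}(\phi)\cap F$.*

*(b) For each $N$ there is $b\in\mathbb Q^2$ such that, for all sufficiently small $s>0$, some $\psi\in\mathcal U(\phi,F,\sigma)$ has $\psi(s,Ns)=sb$.*

*Proof.* Let $\Pi(v)=v_1\prod_{p\in F}|v-p|^2$, and take $\psi=\phi+\Pi c$ with $c\in\mathbb R^2$ small.

(a) If $v\notin F$ is resonant for $\psi$, then $v=t(1,a)$ and $c=(tb-\phi(v))/\Pi(v)$ for some real $t$ and rational $a,b$. Such $c$ lie on countably many smooth curves, so almost every $c$ avoids them. On $F$, resonance is unchanged.

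(b) The required $c$ is $(sb-\phi(s,Ns))/\Pi(s,Ns)$. As $s\to0$ it tends to $(b-b_0)/\prod_{p\in F}|p|^2$, where $b_0$ is the derivative of $\phi$ at the origin in the direction $(1,N)$. Choose $b$ close to $b_0$. ∎

We now build the system by successive interpolation, in the manner of the classical construction of analytic functions with prescribed rational values (Stäckel, 1895).

**Theorem 2.** *Let $n\ge12$ and $m\ge3$. For every controller there is an asymptotically controllable analytic system that it does not stabilize.*

*Proof.* Fix a controller. We construct nested sets $\mathcal U=\mathcal U(\phi,F,\sigma)$, together with an integer $N\ge2$. Let $L_N$ denote the line $v_2=Nv_1$. We maintain the following property:

> The set $P={\rm Res}(\phi)$ is contained in $F$ and consists of one point on each of $L_2,\dots,L_{N-1}$.

Start with $N=2$, $F=\emptyset$, $\sigma=\frac12$, and a function with $\|\phi\|<\frac12$ and no resonant points. Lemma 3(a) provides one.

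*Stage $\nu=1,2,\dots$* Apply Lemma 3(b) and then Lemma 3(a). This gives $b$, $s$, a point $p=(s,Ns)\notin F$, and $\tilde\phi\in\mathcal U$ with
$$\tilde\phi(p)=sb,\qquad{\rm Res}(\tilde\phi)=P\cup\{p\}.$$
We take $s$ so small that Lemma 2 applies and $|p|\le|x_s|\le1/\nu$. Define
$$\mathcal T_\nu=\{\psi\in\mathcal U:\ \psi(p)=sb,\ {\rm Res}(\psi)\cap L_N=\{p\}\}.$$

*Case 1: for some $\psi\in\mathcal T_\nu$, the closed-loop trajectory of $f_\psi$ from $x_s$ has $|z(K)|>1/N$ for some $K$.* Take the first such $K$. By Lemma 2, the points $v(0),\dots,v(K-1)$ lie on $L_N$ and differ from both $0$ and $p$. So they are not resonant for $\psi$. Add them to $F$. By Lemma 3(a), choose the new $\phi$ in the old $\mathcal U$, equal to $\psi$ on the enlarged $F$, with ${\rm Res}(\phi)=P$. Leave $N$ unchanged. The trajectory up to time $K$ is now fixed, while the resonance at $p$ has been removed.

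*Case 2: there is no such $\psi$.* Replace $\phi$ by $\tilde\phi$, add $p$ to $F$ and to $P$, and increase $N$ by one.

To finish the stage, let $\Lambda_1,\Lambda_2,\dots$ be a fixed enumeration of the lines $\mathbb R\gamma$ with $\gamma\in\mathbb Q^4$ and $\gamma_1=1$. The graph of the new $\phi$ misses the compact set
$$Y_\nu=\{y\in\Lambda_1\cup\dots\cup\Lambda_\nu:\ 1/\nu\le|v|\le1,\ {\rm dist}(v,P)\ge1/\nu\}.$$
Choose the new $\sigma\le1/\nu$ so small that the closure of the new $\mathcal U$ lies in the old one, and that the graphs of all its members miss $Y_\nu$.

*The limit.* By completeness, some $\phi_\infty$ belongs to all the sets $\mathcal U$, and $\|\phi_\infty\|\le1$. Let $P_\infty$ be the union of the sets $P$. Its points are resonant for $\phi_\infty$ and can accumulate only at the origin. Any other resonant point would give a point of the graph in $Y_\nu$ for large $\nu$. Hence ${\rm Res}(\phi_\infty)=P_\infty$. This set lies on the lines $L_N$, with at most one point on each. By Lemma 1, $f_{\phi_\infty}$ is asymptotically controllable.

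Suppose Case 2 occurs finitely often. Then $N$ is eventually constant. At every later stage, the closed-loop trajectory of $f_{\phi_\infty}$ from $x_s$ agrees with that of $f_\psi$ up to time $K$, because (3) involves $\phi$ only through $\phi(v)$. So $|z(K)|>1/N$ while $|x_s|\le1/\nu$, and (S) fails.

Suppose Case 2 occurs infinitely often. At each such stage $\phi_\infty\in\mathcal T_\nu$. Its closed-loop trajectory from $x_s$ therefore satisfies $|z(k)|\le1/N$ for all $k$, with the value of $N$ used in that stage. Lemma 2 gives $y_1(k)>s$ for all $k$. Since $|x_s|\le1/\nu$, property (A) fails. ∎

### 3.3 Scaling the experiments ensures stability of analytic systems

An overshoot bound tells the controller how large an input it may ever need at a given distance from the equilibrium. We now show that, for analytic systems, no further information is required.

Fix an overshoot bound $\rho$ and a disturbance bound $\omega\ge0$. For each integer $j$, put $r_j=2\rho(2^{-j})$. Let $\mathcal G_j$ be the set of holomorphic maps $g$ from the ball $\{|z|<2r_j\}\subset\mathbb C^{n+m}$ to $\mathbb C^n$ that are real at real points and satisfy $g(0)=0$ and $|g|\le1$. By Montel's theorem, $\mathcal G_j$ is compact for locally uniform convergence. Every analytic $f$ with $f(0)=0$ belongs to $\mathcal G_j$ for all large $j$.

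A model $g\in\mathcal G_j$ is *consistent* at time $k$ if
$$|x(i+1)-g(z(i))|\le\omega\quad\text{for all }i<k\text{ with }|z(i)|\le r_j. \tag{5}$$

A *plan of index* $q\in\{1,2,\dots\}$ for $g\in\mathcal G_j$ is a controller for $x^+=g(z)+d$ with the following property. For every $|x(0)|\le2^{-j}$ and every sequence $|d(i)|\le1/q$, there is a time $1\le t\le q$ such that
$$|x(t)|\le2^{-j-1},\qquad|z(i)|\le r_j\quad(0\le i<t). \tag{6}$$

**The controller $\mathcal C_\omega$.** It runs consecutive experiments along one trajectory. The *level* of an experiment starting at $x$ is the largest $j$ with $|x|\le2^{-j}$, and is $\infty$ if $x=0$.

1. Among all consistent models in $\mathcal G_j$ and all their plans, select a pair with the least index $q$, breaking ties by a fixed rule. If there is no such pair, or if $x=0$, the experiment is a single step with $u=0$.
2. Apply the plan. After each step, end the experiment with *failure* if $|x(k+1)-g(z(k))|>1/q$. Otherwise end it with *success* if $|x(k+1)|\le2^{-j-1}$.

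Until a failure occurs, the trajectory is one of those allowed in the definition of a plan. So an experiment that uses a plan lasts at most $q$ steps and has $|z(k)|\le r_j$ at each of them, including the last. A success raises the level.

A failure may lower the level, and the danger is a cascade of failures that carries the state from an arbitrarily small scale to a fixed one. Counting failures does not exclude this, because their number need not stay bounded as the scale decreases. The following lemma does.

**Lemma 4.** *Let $R_i\to0$ and $0<|z_i|\le R_i$. Let $h_i$ be real-analytic maps on $B_{2R_i}$ such that, for each $i$, $h_i(z_l)=0$ for all sufficiently large $l$. Then $h_i(z_i)=0$ for some $i$.*

*Proof.* Call a definable set *large* if it omits the origin and contains $z_i$ for infinitely many $i$. The complement of the origin is large. Choose a large set $V$ of least dimension. By Fact 1(1), we may take $V$ to be an analytic submanifold.

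Take $R_0$ from Fact 1(3). One of the finitely many components of $V\cap B_{R_0}$ is large, and we call it $M$. The product structure shows that $M\cap B_R$ is connected for every $0<R\le R_0$.

Choose $i$ with $z_i\in M$ and $2R_i\le R_0$. The zero set of $h_i$ in $M\cap B_{3R_i/2}$ is definable and large. By minimality it has the dimension of $V$, so it has nonempty interior in $V$. By the identity theorem, $h_i$ vanishes on the connected analytic manifold $M\cap B_{3R_i/2}$, which contains $z_i$. ∎

**Theorem 3.** *Fix $n$, $m$ and any overshoot bound $\rho$. Let $f$ be any analytic system with overshoot $\rho$. The trajectories of (1) under $\mathcal C_\omega$, with $|w(k)|\le\omega$ for all $k$, have the following properties.*

*(i) For every $\varepsilon>0$ there is $\delta>0$ such that $|x(0)|\le\delta$ and $\omega\le\delta$ imply $|z(k)|\le\varepsilon$ for all $k$.*

*(ii) There is $c>0$ such that, for every $\varepsilon>0$, there are $K$ and $\delta>0$ for which $|x(0)|\le c$ and $\omega\le\delta$ imply $|z(k)|\le\varepsilon$ for all $k\ge K$.*

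*In particular, the single controller $\mathcal C_0$ stabilizes every analytic system with overshoot $\rho$. The constants $c,\delta,K$ depend on $f$ and are not used by the controller.*

*Proof.* Choose $j_0$ such that, for all $j\ge j_0$, we have $f\in\mathcal G_j$ and the overshoot bound holds at $s=2^{-j}$. At these levels $f$ is always consistent.

*Step 1: the index is bounded at each level.* Let $j\ge j_0$ and $|x|\le2^{-j}$. Some finite nonempty input sequence takes $x$ into the open ball of radius $2^{-j-1}$ with $|z|\le r_j/2$. By continuity, the same sequence achieves (6) from a neighbourhood of $x$ and under all small enough disturbances. Finitely many such neighbourhoods cover the ball $|x|\le2^{-j}$. So $f$ has a plan of some index $q_j$. Consequently every experiment of level $j$ uses a plan of index at most $q_j$, whatever the past data.

*Step 2: the level cannot drop too far at once.* For $J\ge j_0$, choose $J'>J$ such that $|f(z)|\le2^{-J-1}$ for $|z|\le r_{J'}$. If $\omega\le2^{-J-1}$, an experiment of level at least $J'$ is followed by one of level at least $J$.

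*Step 3: stability.* We prove a statement that allows arbitrary earlier experiments.

**Claim.** For each $J\ge j_0$ there is $\delta_J>0$ with the following property. If $\omega\le\delta_J$ and an experiment starts with $|x|\le\delta_J$, then it and all later experiments have level at least $J$.

*Proof of the Claim.* Suppose not. Then there are trajectories indexed by $\nu$, with $\omega^\nu\to0$, each containing a marked experiment that is later followed by one of level below $J$. The levels of the marked experiments tend to infinity. Set $J_1=J$ and $J_{i+1}=J_i'$.

Fix $i$ and let $\nu$ be large. Consider the first experiment after the marked one whose level is below $J_i$, and let $\mathcal E_i^\nu$ be its predecessor. By Step 2, the level of $\mathcal E_i^\nu$ lies in $[J_i,J_{i+1})$. It ends in failure, since a success raises the level. Let $g_i^\nu$ be its model and $z_i^\nu$ its last data point. By Step 1,
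$$|g_i^\nu(z_i^\nu)-f(z_i^\nu)|>\eta_i-\omega^\nu,\qquad\eta_i:=\min_{J_i\le j<J_{i+1}}1/q_j>0. \tag{7}$$

Fix also $l>i$. For large $\nu$, all experiments from the marked one through $\mathcal E_l^\nu$ have level at least $J_l\ge J_{i+1}$. Hence $\mathcal E_l^\nu$ precedes $\mathcal E_i^\nu$. Since $r_j$ is nonincreasing, condition (5) for $g_i^\nu$ includes the point $z_l^\nu$. Therefore
$$|g_i^\nu(z_l^\nu)-f(z_l^\nu)|\le2\omega^\nu. \tag{8}$$

Pass to a diagonal subsequence along which, for every $i$, the level of $\mathcal E_i^\nu$ is eventually a constant $j_i$, the models $g_i^\nu$ converge to some $g_i\in\mathcal G_{j_i}$, and $z_i^\nu\to z_i$. Put $R_i=r_{j_i}$ and $h_i=g_i-f$. Then $R_i\to0$ and $|z_i|\le R_i$. Taking limits in (7) and (8) gives
$$|h_i(z_i)|\ge\eta_i,\qquad h_i(z_l)=0\quad(l>i).$$
Since $h_i(0)=0$, we have $z_i\ne0$. This contradicts Lemma 4 and proves the Claim.

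Property (i) follows by choosing $J$ with $r_J\le\varepsilon$.

*Step 4: convergence.* Let $c=\delta_{j_0}$. Given $\varepsilon$, choose $J\ge j_0$ with $r_J\le\varepsilon$, and $J^*>j_0$ with $2^{-J^*}\le\delta_J$. Put $q^*=\max_{j_0\le j<J^*}q_j$, and suppose that
$$|x(0)|\le c,\qquad\omega\le\min\{c,\ \delta_J,\ 1/(2q^*)\}.$$
By the Claim, all levels are at least $j_0$.

Consider two failed experiments of the same level $j<J^*$. At the last data point of the earlier one, the earlier model errs by more than $1/q^*$ and the later model by at most $\omega$. The two models are thus at least $1/(2q^*)$ apart in the supremum norm on $|z|\le r_j$. By compactness of the sets $\mathcal G_j$, the number of failures at levels below $J^*$ has a bound independent of the trajectory.

After at most $J^*-j_0$ consecutive successes the level is at least $J^*$, and each experiment below that level lasts at most $q^*$ steps. Hence an experiment of level at least $J^*$ starts by a time $K$ independent of the trajectory. By the Claim, $|z(k)|\le r_J\le\varepsilon$ from then on. ∎

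### 3.4 Polynomial systems need no overshoot bound

The overshoot bound served to keep the prediction errors in (7) away from zero. For polynomial models any nonzero error, however small, enlarges an ideal. This allows the controller to minimize the overshoot instead of being told a bound on it.

**Theorem 4.** *For every $n$ and $m$ there is a single controller that, in the absence of disturbances, stabilizes every asymptotically controllable polynomial system, of any degree. Thus a polynomial system is stabilized by this controller if and only if it is stabilized by some controller.*

*Proof.* We redefine the experiments. At a state $x\ne0$, let the *level* be the largest $j\ge1$ for which some polynomial map $g$ satisfies the following conditions:

- $g(0)=0$ and $\deg g\le j$;
- $g$ reproduces all recorded transitions exactly;
- $g$ has a trajectory from $x$ with $\sup_k|z(k)|\le2^{-j}$ and $z(k)\to0$.

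Such $j$ are bounded, because $|x|\le2^{-j}$. Select a model and a trajectory by a fixed rule, and apply its inputs until the first wrong prediction, which ends the experiment. If no $j$ qualifies, assign level 0 and apply $u=0$ for one step. If $x=0$, assign level $\infty$ and apply $u=0$ forever.

Let $f$ be asymptotically controllable, of degree at most $d$, with $d\ge1$. For $J\ge d$, every experiment that starts close enough to the origin has level at least $J$, because $f$ is itself a candidate. By continuity of $f$, there is therefore $J'>J$ such that an experiment of level at least $J'$ can only be followed by one of level at least $J$.

*Stability.* Fix $J\ge d$, and put $J_1=J$ and $J_{i+1}=J_i'$. Take $\ell$ from Fact 2 with $d_i=J_{i+1}$. Let $x(0)$ be so small that the first level is at least $J_\ell$, and suppose some later level is below $J$.

As in the proof of the Claim, there are experiments $\mathcal E_\ell,\dots,\mathcal E_1$, occurring in this order, such that $\mathcal E_i$ has level in $[J_i,J_{i+1})$ and ends with a wrong prediction at a point $z_i$. Let $g_i$ be its model, and let $h_i$ be a component of $g_i-f$ with $h_i(z_i)\ne0$. Then $\deg h_i\le J_{i+1}$, and $h_i(z_l)=0$ for $l>i$.

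Evaluation at $z_i$ shows that $h_i\notin(h_1,\dots,h_{i-1})$. The ideals $(h_1,\dots,h_i)$ then contradict Fact 2. Hence all levels are at least $J$, so $|z(k)|\le2^{-J}$ for all $k$. This proves (S).

*Convergence.* Let $x(0)$ be so small that all levels are at least $d$. If some experiment never ends, then $z(k)\to0$ by construction. Otherwise fix $J\ge d$, and consider the affine space of polynomial maps of degree at most $J$ that reproduce the data. It always contains $f$. Each experiment of level at most $J$ removes its own model from this space, and so lowers its dimension. There are thus finitely many such experiments. The levels tend to infinity, and (A) follows. ∎

### 3.5 Practical considerations

The bound in Theorem 3 can be extremely conservative. The single choice $\rho(s)=1/\log(2+1/s)$ covers every analytic system with overshoot $Cs^\theta$, for unknown $C$ and $\theta>0$. These include all analytic systems with stabilizable linearization, as well as $x^+=2x+u^3$ and the discrete nonholonomic integrator. More generally, any countable family of overshoot bounds is dominated near zero by a single one.

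No rate of convergence is assumed, and the next example shows that this matters.

**Example.** Let $\zeta\in\mathbb C$, let $\alpha/\pi$ be irrational, and consider
$$\zeta^+=e^{\mathrm i\alpha}\zeta\,\big[1+u^2\big(({\rm Im}\,\zeta)^2-|\zeta|^4\big)\big].$$
The linearization is a rotation with $B=0$. Apply $u=|\zeta|$ when $|{\rm Im}\,\zeta|<|\zeta|^2$, and $u=0$ otherwise. For small initial states, $|\zeta|$ never increases, and density of the rotation forces $\zeta\to0$. So the system has overshoot $2s$, and Theorems 3 and 4 both apply.

Now suppose $|\alpha/\pi-a/b|\le1/(4bT)$ for integers $a$ and $b,T\ge1$. Start from $\zeta=se^{\mathrm i\pi/(2b)}$ with $s=1/(4b)$, and keep $|z|\le\frac12$. During the first $T$ steps, $|\sin\arg\zeta|\ge2s$. A step can then contract only if $|\zeta|>2s$, and it cannot halve $|\zeta|$. So $|\zeta|\ge s$ throughout, whatever the input. For suitable Liouville numbers $\alpha/\pi$, the time needed to halve the state therefore exceeds any prescribed function of $s$ along a sequence $s\to0$. ∎

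For analytic systems, Theorem 3 addresses both difficulties raised by De Persis and Tesi (2021). The scale of each experiment is set by the measured state, with no bound on the remainder. Small experiments may be swamped by disturbances, but the resulting failures leave the state in a neighbourhood that shrinks to the origin with $\omega$. However, the selection steps in Theorems 3 and 4 search over infinite sets of models and plans, and we give no efficient implementation. Nor do the controllers certify the size of the region of attraction.

## 4. Conclusions

The prior knowledge needed for local stabilization from data separates polynomial, analytic and smooth systems. With exact data, polynomial systems need none beyond asymptotic controllability. Analytic systems need more, at least in high enough dimension, but any overshoot bound suffices. For smooth systems with two or more states, even a linear overshoot bound does not suffice. It remains open to find the smallest dimensions in which Theorem 2 holds, to decide whether randomized controllers escape it, and to extend the positive results to output feedback.
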